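\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Rankings Alone Beat Distortion 3 in Line-up Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric line-up election, $n$ voters, $m$ candidates and $\ell\le m$ positions lie in one unknown metric space, and each position must receive a different candidate. A voter pays her distance to each chosen candidate plus that candidate's distance to its position. The goal is to minimize the total cost of the voters. Jerrett, Han and Anshelevich showed that no deterministic mechanism has distortion below $3$ if it knows only the voters' rankings, only the rankings of the candidates by fitness for each position, or only the exact locations of candidates and positions.

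We show that the two kinds of rankings together break this barrier for all $n$, $m$ and $\ell$. We give a deterministic polynomial-time mechanism that uses no distances and has distortion at most $38/13<2.93$. Their bound from ordinal information was $5$. With both kinds of rankings we also determine the optimal deterministic distortion for one position, which is $2$, and for two positions, which is $7/3$ in the worst case over $m$. When $m=\ell$, fitness rankings alone give distortion at most $5/2$. The exact optimum over all $m$ and $\ell$ remains open between $7/3$ and $38/13$.
\end{abstract}

\section{Introduction}

In the spatial model of voting, voters and candidates are points of a metric space, and voters like nearby candidates. A mechanism usually sees rankings rather than distances. Its \emph{distortion} is the worst-case ratio between the social cost of its outcome and the optimal social cost \cite{ABEPS,survey}. For electing one candidate, the best distortion of a deterministic mechanism is exactly $3$ \cite{ABEPS,GHS,KK22}, even if the locations of the candidates are known \cite{AZ}.

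A \emph{line-up election} \cite{BBFKN} fills several positions from a shared pool of candidates, as when forming a cabinet or a team. Jerrett, Han and Anshelevich \cite{JHA} introduced its metric version. Positions are points too, and placing candidate $c$ in position $p$ costs voter $v$ the amount $d(v,c)+d(c,p)$. There are two natural kinds of ordinal information. \emph{Voter preferences} tell us how each voter ranks the candidates for each position. \emph{Position preferences} rank the candidates by their fitness $d(c,p)$ for each position.

The problem combines voting with minimum-cost metric matching, whose distortion grows with the size of the instance \cite{ACR}. The message of \cite{JHA} is that the combination can have smaller distortion than either part has alone. The comparison with matching is settled there by constant upper bounds: $7$ from voter preferences, $5$ from position preferences, and $3$ from exact candidate and position locations. The comparison with voting is much less complete. Each of these three kinds of information, taken alone, has a lower bound of $3$. Their ordinal bounds below $3$ cover only two cases: two candidates competing for one position, and the case $m=\ell$, where the bound tends to $3$.

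We ask whether rankings can keep the distortion bounded away from $3$ in \emph{every} line-up election, without randomization and without any distances. We prove that they can.

\subsection{Our Contributions}

Table~\ref{tab:results} lists the bounds. An $(m,\ell)$-line-up election has $m$ candidates and $\ell$ positions. All our mechanisms are deterministic and run in polynomial time.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $(m,1)$ & $(m,2)$ & $(m,m)$ & $(m,\ell)$\\ \hline
VP \cite{JHA} & $3$ $(3)$ & $7$ & $3$ & $7$ $(3)$\\ \hline
PP \cite{JHA} & $3$ $(3)$ & $5$ & $3-2^{2-m}$ & $5$ $(3)$\\ \hline
PP, this paper & -- & -- & $\frac52$ $(2-\frac1m)$ & --\\ \hline
VP+PP, this paper & $2$ $(2)$ & $\frac73$ $(\frac73)$ & $\frac52$ $(2-\frac1m)$ & $\frac{38}{13}$ $(\frac73)$\\ \hline
\end{tabular}
\caption{Upper bounds, with lower bounds in parentheses, for deterministic mechanisms that know voter preferences (VP) or position preferences (PP). The $(m,2)$ column is the worst case over $m$, and the last column is the worst case over $m$ and $\ell$. The lower bound of $2$ for one position is from \cite{JHA}.}
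\label{tab:results}
\end{table}

In Section~\ref{sec:pp} we use position preferences to choose the order in which positions are filled. We group the positions into blocks of at most three, whose radii sum to at most the fitness cost of the optimum. One leader from each block goes first. When $m=\ell$, serial dictatorship in this order has distortion at most $5/2$.

Section~\ref{sec:both} contains our main result, distortion at most $38/13$ for all $m$ and $\ell$ from voter and position preferences (Theorem~\ref{thm:main}). For one position, a veto election tilted toward the fittest candidate has distortion $2$. The difficulty with many positions is that errors compound. One election may take the candidate that a second position needed, and the second election may then also choose badly among the rest.

We control this with \emph{reservations}. A position may always take its fittest remaining candidate, but the voters may replace that candidate only by one that no later position has reserved. Reservations are recomputed after every election. As a result, every chain of displaced positions can be traced back to a position whose candidate is at least as fit as in the optimum. The saving there offsets the voting error at the other end of the chain. This gives distortion at most $3$ in any order, and the block order brings it below $3$.

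Finally, we show that the optimal distortion for two positions is $7/3$. So competition between positions makes the problem strictly harder than filling one position.

\subsection{Related Work}

Line-up elections are due to Boehmer et al.~\cite{BBFKN}. Our model and all earlier bounds in Table~\ref{tab:results} are from \cite{JHA}. Their ordinal mechanisms also fill positions one at a time, and we refine their idea of bounding candidate--position distances by routes through the voters.

In ordinary elections, distortion below $3$ has been obtained through randomization \cite{CRWW}, recently with very little of it \cite{CGRW,SS}. Other work reduces distortion by eliciting preference strengths \cite{AAZ}. Our single-position rule is not new as a voting rule. It is plurality veto \cite{KK22} with extra weight on one candidate, an instance of the weighted constructions of \cite{GHS,KK23}. Berger et al.~\cite{BFGT} use such extra weight to favor a candidate predicted to be optimal. We give it to the fittest candidate.

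For ordinal metric matching with $N$ agents, Anari et al.~\cite{ACR} prove a lower bound of $\Omega(\log N)$, and Charikar et al.~\cite{CHHHR} give a randomized upper bound of $O(N^{\log_4 3})$. Both papers show that truncated randomized mechanisms match a constant fraction of the agents at a constant multiple of the optimal cost. Caragiannis et al.~\cite{CFFHT} show that serial dictatorship has constant distortion when capacities are tripled. Our blocks of three are motivated by that result, although we never increase capacities.

\section{Model and Preliminaries}

Let $\V$, $\C$ and $\Pos$ be sets of $n$ voters, $m$ candidates and $\ell\le m$ positions in a space with metric $d$. Different elements may share a location. A \emph{matching} is an injective map $M\colon\Pos\to\C$. For a point $z$, let
\[
\mu(z)=\frac1n\sum_{v\in\V}d(v,z).
\]
We divide the social cost by $n$, which changes no ratios, and write
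\[
w(p,c)=\mu(c)+d(p,c),\qquad \cost(M)=\sum_{p\in\Pos}w(p,M(p)).
\]
Voter preferences give, for each $v$ and $p$, a ranking of $\C$ by nondecreasing $d(v,c)+d(c,p)$. Position preferences give, for each $p$, a ranking of $\C$ by nondecreasing $d(p,c)$. Rankings are strict, and ties in cost may be broken arbitrarily. The \emph{first choice} of a position in a set of candidates always refers to position preferences. A mechanism has distortion at most $\alpha$ if, in every metric consistent with its input, its output costs at most $\alpha$ times the optimum.

For the analysis, fix the metric and an optimal matching $M^*$, and let $S^*=M^*(\Pos)$. Define
\[
x_p=\mu(M^*(p)),\qquad e_p=d(p,M^*(p)),\qquad y_p=x_p+e_p,\qquad D=\min_{c\in\C}\mu(c).
\]
With $X=\sum_p x_p$ and $E=\sum_p e_p$, the optimal cost is $\OPT=X+E$. Averaging the triangle inequality over the voters gives
\begin{equation}\label{eq:tri}
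|\mu(z)-\mu(z')|\le d(z,z')\le\mu(z)+\mu(z')
\end{equation}
for all points $z,z'$. In particular $\mu(p)\le y_p$. We write $u^+=\max\{u,0\}$.

\emph{Serial dictatorship} on a pool $A\subseteq\C$ processes a list of positions in order and gives each its first choice among the remaining candidates of $A$. We use the following standard fact.

\begin{lem}\label{lem:mono}
Run serial dictatorship for the same list of positions on pools $A\supseteq A'$, both large enough for the list. Every position ranks its candidate from $A$ at least as high as its candidate from $A'$. Every candidate left over from $A'$ is also left over from $A$.
\end{lem}

\begin{proof}
If a position's choice from the larger pool lies in the smaller pool, then it is also its choice there. Hence the remaining pools stay nested after every step, which gives both claims.
\end{proof}

\section{Knowing Position Preferences}\label{sec:pp}

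We first define the order in which positions will be filled.

\paragraph{The block order.}
Start with all positions and all candidates.
\begin{enumerate}
\item While three remaining positions have the same first choice $c$ among the remaining candidates, make these three a \emph{full block} with \emph{center} $c$. Remove them and $c$.
\item Let $F$ be the set of candidates that remain. Partition the remaining positions by their first choice in $F$. Each part has at most two members, and is a \emph{small block} whose center is that first choice.
\item Pick any \emph{leader} in each block. List the leaders of the full blocks in the order of creation, then the leaders of the small blocks, and then all other positions.
\end{enumerate}
The set $F$ is nonempty, since at most $\ell/3$ candidates are removed. The centers are distinct, and serial dictatorship on $\C$ in this order gives every leader the center of its block. For a block $B$ with center $c_B$, define its \emph{radius} as $\rho_B=\max_{p\in B}d(p,c_B)$.

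\begin{lem}\label{lem:blocks}
$\sum_B\rho_B\le E$.
\end{lem}

\begin{proof}
Let $U(z)=\min_{c\in F}d(z,c)$. All of $F$ was available when $B$ was formed, so $d(p,c_B)\le U(p)$ for every $p\in B$. It follows that $U(c_B)\le d(c_B,p)+U(p)\le 2U(p)$ for every $p\in B$.

In a full block, one member therefore has $U(p)\ge\rho_B$, and the other two each have $U(p)\ge U(c_B)/2$. Thus
\[
\sum_{p\in B}U(p)\ge\rho_B+U(c_B).
\]
This also holds for small blocks, where $U(c_B)=0$.

On the other hand, $U(p)\le e_p+U(M^*(p))$. The function $U$ vanishes on every candidate that is not a center, and $M^*$ is injective. So $\sum_pU(p)\le E+\sum_BU(c_B)$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{thm}\label{thm:mm}
For $(m,m)$-line-up elections, serial dictatorship in the block order has distortion at most $5/2$. No deterministic mechanism has distortion below $2-1/m$, even if it also knows voter preferences.
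\end{thm}

\begin{proof}
Let $M$ be the output, and put
\[
s_p=\big[y_p-\mu(p)\big]+\big[\mu(p)+\mu(M(p))-d(p,M(p))\big].
\]
Both brackets are nonnegative by \eqref{eq:tri}. We have $w(p,M(p))-y_p=2\mu(M(p))-s_p$, and $M$ uses the same candidates as $M^*$. Hence $\cost(M)-\OPT=2X-\sum_ps_p$.

Let $B$ be a block with leader $p$ and center $c=M(p)$. Each of its other members $q$, of which there are at most two, has $\mu(q)\le\mu(c)+\rho_B$. Since $\mu(c)-\mu(p)\le d(p,c)\le\rho_B$,
\[
\sum_{q\in B}\mu(q)\le\mu(p)+2\mu(c)+2\rho_B\le\tfrac32\big[\mu(p)+\mu(c)-d(p,c)\big]+4\rho_B .
\]
Sum over the blocks, add $\sum_p(y_p-\mu(p))$, and apply Lemma~\ref{lem:blocks}. This gives $X+E\le\frac32\sum_ps_p+4E$. As $\sum_ps_p\ge0$, we obtain $\sum_ps_p\ge\frac12(X-3E)$. Therefore $\cost(M)-\OPT\le\frac32(X+E)$.

For the lower bound, take one voter and let every ranking be $c_1\succ\dots\succ c_m$. Name the positions so that the mechanism gives $c_j$ to $p_j$. Form a graph with unit edges in which the voter and $p_1$ are adjacent to all candidates, and $p_j$ is adjacent to $c_1,\dots,c_{j-1}$ for $j\ge2$. In its shortest-path metric, each position is at distance $1$ from its neighbors and $3$ from the other candidates, so the rankings are consistent. The mechanism pays $2+4(m-1)$. Giving $c_m$ to $p_1$ and $c_{j-1}$ to $p_j$ for $j\ge2$ costs $2m$.
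\end{proof}

\section{Knowing Voter and Position Preferences}\label{sec:both}

When $m>\ell$ we must also decide which candidates to leave out, and for this we consult the voters. We begin with one position, then treat the general case, and finish with the exact bound for two positions.

\subsection{One Position}

\paragraph{Anchored veto.}
The input is a position $p$, a set $O\subseteq\C$ of options, an \emph{anchor} $r\in O$, and an integer $\kappa\ge1$. Voters use their rankings for $p$.
\begin{enumerate}
\item Each voter puts a token on her favorite candidate in $O$. Another $(\kappa-1)n$ tokens are put on $r$.
\item The voters take $\kappa$ turns each, in any fixed order. On her turn, a voter removes one token from her least favorite candidate among those that still have tokens.
\item The candidate that held the last token wins.
\end{enumerate}
For $\kappa=1$ the anchor plays no role, and this is plurality veto \cite{KK22}.

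\begin{lem}\label{lem:veto}
Let $c$ be the winner and let $\theta=1/\kappa$. For every $b\in O$ and every point $z$,
\begin{equation}\label{eq:veto}
w(p,c)\le(1+\theta)\mu(z)+(1-\theta)\big(d(z,p)+2d(p,r)\big)+\theta\,w(p,b).
\end{equation}
Consequently, writing $a=d(p,r)$, for every $b\in O$ we have
\begin{equation}\label{eq:veto2}
w(p,c)-y_p\le\min\{2\theta x_p,2D\}+2(1-\theta)a+2\theta\min\{\mu(b),a\}.
\end{equation}
\end{lem}

\begin{proof}
The winner has a token before every turn. So when voter $v$ removes a token from a candidate $f$,
\[
d(v,c)+d(c,p)\le d(v,f)+d(f,p)\le d(v,z)+\big[d(z,f)+d(f,p)\big].
\]
For each of the $(\kappa-1)n$ extra tokens we have $f=r$, and the bracket is at most $d(z,p)+2d(p,r)$. For the token placed by voter $u$, the candidate $f$ is her favorite in $O$, and the bracket is at most $d(z,u)+d(u,b)+d(b,p)$. Averaging over the $\kappa n$ turns gives \eqref{eq:veto}.

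By \eqref{eq:tri}, $w(p,b)\le y_p+2\mu(b)$ and $w(p,r)\le y_p+2a$. Using either $b$ or $r$ in \eqref{eq:veto}, we get
\[
w(p,c)\le\big[(1+\theta)\mu(z)+(1-\theta)d(z,p)+\theta y_p\big]+2(1-\theta)a+2\theta\min\{\mu(b),a\}.
\]
For $z=M^*(p)$ this bracket equals $y_p+2\theta x_p$. For a candidate $z$ with $\mu(z)=D$ we have $d(z,p)\le y_p+D$, so the bracket is at most $y_p+2D$. This proves \eqref{eq:veto2}.
\end{proof}

\begin{thm}\label{thm:one}
For $(m,1)$-line-up elections with $m\ge2$, the optimal deterministic distortion given voter and position preferences is $2$.
\end{thm}

\begin{proof}
Run anchored veto with $\kappa=2$, with $O=\C$, and with the first choice of $p$ as anchor. Then $d(p,r)\le e_p$. Taking $z=b=M^*(p)$ in \eqref{eq:veto} gives $w(p,c)\le\frac32x_p+\frac32e_p+\frac12y_p=2y_p$.

It is shown in \cite[Section 4]{JHA} that with two candidates and one position, no deterministic mechanism with this information has distortion below $2$. Adding distant candidates extends that bound to every $m\ge2$.
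\end{proof}

\subsection{Any Number of Positions}

\paragraph{Election with reservations.}
Fix $\kappa$ and an order $\pi_1,\dots,\pi_\ell$ of the positions. Let $A_1=\C$. For $j=1,\dots,\ell$, do the following.
\begin{enumerate}
\item Let $r(\pi_j)$ be the first choice of $\pi_j$ in $A_j$.
\item Simulate serial dictatorship for $\pi_{j+1},\dots,\pi_\ell$ on the whole pool $A_j$. Let $T_j$ be the set of candidates they take. These candidates are \emph{reserved}.
\item Run anchored veto for $\pi_j$ with anchor $r(\pi_j)$ and options
\[
O(\pi_j)=(A_j\setminus T_j)\cup\{r(\pi_j)\}.
\]
Let $M(\pi_j)$ be the winner, and set $A_{j+1}=A_j\setminus\{M(\pi_j)\}$.
\end{enumerate}

Write $a_p=d(p,r(p))$. If $M(p)=r(p)$, we say that $p$ \emph{keeps} this candidate. Otherwise $p$ \emph{moves}. A position that keeps a candidate of $S^*$ is a \emph{link}, and every other position is a \emph{head}. Let $N$ be the set of candidates in $S^*$ that nobody keeps. Then $|N|$ equals the number of heads.

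The next lemma shows that moves do no harm to anchors, and that the heads can be compared with distinct optimal candidates.

\begin{lem}\label{lem:reserve}
For every order and every $\kappa$, the following hold.
\begin{enumerate}
\item[(a)] Each position $p$ ranks $r(p)$ at least as high as the candidate it gets from serial dictatorship on $\C$ in the same order.
\item[(b)] If nobody keeps the candidate $c$, then $a_p\le d(p,c)$ for every position $p$.
\item[(c)] There is a bijection $\beta$ from the heads to $N$ with $\beta(p)\in O(p)$ for every head $p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\sigma_j$ be the outcome of serial dictatorship for $\pi_j,\dots,\pi_\ell$ on $A_j$. Let $L_j\subseteq A_j$ be the set it leaves over, with $L_{\ell+1}=A_{\ell+1}$. Then $\sigma_j(\pi_j)=r(\pi_j)$, and on later positions $\sigma_j$ is serial dictatorship on $A_j\setminus\{r(\pi_j)\}$. Lemma~\ref{lem:mono} gives $L_j\subseteq A_j\setminus T_j$. There are two possibilities in round $j$.
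\begin{itemize}
\item If $\pi_j$ keeps, then $\sigma_{j+1}$ agrees with $\sigma_j$ on later positions, and $L_{j+1}=L_j$.
\item If $\pi_j$ moves, then $M(\pi_j)\notin T_j$, so deleting $M(\pi_j)$ does not affect the simulation in Step 2. Thus $\sigma_{j+1}$ is the outcome of that simulation, and $L_{j+1}\cup\{M(\pi_j)\}=A_j\setminus T_j\supseteq L_j$.
\end{itemize}
In both cases $L_{j+1}\subseteq O(\pi_j)$. Also, by Lemma~\ref{lem:mono}, every later position $p$ ranks $\sigma_{j+1}(p)$ at least as high as $\sigma_j(p)$. Iterating this proves (a).

For (b), the claim is clear if $c$ is still in the pool in the round of $p$. Otherwise an earlier position $\pi_j$ moved to $c$. Then $c$ was available throughout the simulation in round $j$, so $p$ ranks $\sigma_{j+1}(p)$ above $c$. It ranks $r(p)$ at least as high as $\sigma_{j+1}(p)$.

For (c), let $Z_j$ consist of $L_{j+1}$ and the candidates to which positions moved in rounds $1,\dots,j$. The two cases above show that $Z_1\subseteq\dots\subseteq Z_\ell$, and $Z_\ell\cap S^*=N$. A candidate of $S^*\setminus Z_j$ is either kept by a link among $\pi_1,\dots,\pi_j$, or is one of the $\ell-j$ candidates assigned by $\sigma_{j+1}$. Hence $|Z_j\cap S^*|$ is at least the number of heads among $\pi_1,\dots,\pi_j$.

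Define $\beta$ on the heads in order, and call a candidate \emph{used} once it is a value of $\beta$. Consider a head $\pi_j$. If $M(\pi_j)$ is an unused member of $S^*$, then $\pi_j$ has moved, and we set $\beta(\pi_j)=M(\pi_j)\in Z_j\cap O(\pi_j)$. Otherwise let $\beta(\pi_j)$ be any unused member of $Z_j\cap S^*$, which exists by the count above. Under this rule, every member of $S^*$ to which a position moves is used by the end of that round. So in the second case $\beta(\pi_j)\in L_{j+1}\subseteq O(\pi_j)$. The map $\beta$ is injective with values in $N$, and hence is a bijection.
\end{proof}

We now bound the cost. We also track how much is saved when a position is closer to its anchor than to the voters, using the \emph{gain}
\[
g_p=\big(y_p-\mu(p)\big)+3\big(\mu(p)-a_p\big)^+\ \ge 0 .
\]

\begin{thm}\label{thm:charge}
For $\kappa=2$, every order of the positions, and every $t\in[0,1/9]$, election with reservations returns a matching $M$ with
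\[
\cost(M)-\OPT+t\sum_{p\in\Pos}g_p\le 2X+(1+6t)E .
\]
\end{thm}

\begin{proof}
We will repeatedly use the following observation:
\begin{equation}\label{eq:gain}
\text{if }\nu\ge0\text{ and }a_p\le\mu(p)+\nu,\text{ then }g_p\le3(y_p+\nu-a_p).
\end{equation}
Indeed, $y_p+\nu-a_p$ is the sum of $y_p-\mu(p)\ge0$ and $\mu(p)+\nu-a_p\ge(\mu(p)-a_p)^+$.

For a link $p$, let $s_p=y_p+\mu(M(p))-a_p$. Then
\[
w(p,M(p))-y_p=2\mu(M(p))-s_p .
\]
For a head $p$, let $h_p=\min\{x_p,2D\}+a_p-(D-a_p)^+$. Apply \eqref{eq:veto2} with $\theta=1/2$ and $b=\beta(p)$. Since $\min\{\mu(b),a_p\}\le\mu(b)-(D-a_p)^+$, we get
\[
w(p,M(p))-y_p\le\mu(\beta(p))+h_p .
\]
The links hold exactly the candidates of $S^*\setminus N$, and $\beta$ is a bijection onto $N$. Therefore
\begin{equation}\label{eq:total}
\cost(M)-\OPT\le2X-\sum_{c\in N}\mu(c)+\sum_{\text{heads }p}h_p-\sum_{\text{links }p}s_p .
\end{equation}

Draw an arc from $p$ to the position that keeps $M^*(p)$, if there is one. Every position has at most one outgoing arc. Links have exactly one incoming arc, and heads have none. The positions thus split into cycles of links and paths that begin at a head. For a link on a cycle, \eqref{eq:gain} with $\nu=\mu(M(p))$ gives $tg_p\le s_p$.

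Consider a path $p_1,\dots,p_k$. Write $c_i=M^*(p_i)$, and abbreviate subscripts $p_i$ to $i$. Then $p_1$ is a head, $p_i$ keeps $c_{i-1}$ for $i\ge2$, and $c_k\in N$. Each member of $N$ ends exactly one path. By \eqref{eq:total}, it remains to show that
\begin{equation}\label{eq:path}
\Delta:=h_1-x_k-\sum_{i=2}^ks_i+t\sum_{i=1}^kg_i\ \le\ (1+6t)\sum_{i=1}^ke_i .
\end{equation}
Lemma~\ref{lem:reserve}(b) gives $a_i\le d(p_i,c_k)$ for all $i$. In particular $a_k\le e_k$.

\medskip
\emph{Case $k=1$.} We have $g_1\le3(x_1+e_1-a_1)$. If $a_1\le\mu(p_1)$, this is \eqref{eq:gain} with $\nu=0$. Otherwise $g_1=y_1-\mu(p_1)\le2x_1$, because $e_1\le\mu(p_1)+x_1$, and the bound follows from $a_1\le e_1$. Moreover,
\[
\min\{x_1,2D\}\le(1-3t)x_1+6tD\qquad\text{and}\qquad(D-a_1)^+\ge6t(D-a_1).
\]
Substituting these three bounds gives $\Delta\le(1+6t)a_1+3t(e_1-a_1)\le(1+6t)e_1$.

\medskip
\emph{Case $k\ge2$.} Let $\nu_1=x_k$, and let $\nu_i=\min\{x_{i-1},x_k\}$ for $1<i<k$. For $i<k$, put $\tau_i=y_i+\nu_i-a_i$. We know that $a_i\le d(p_i,c_k)$, and that $a_i=d(p_i,c_{i-1})$ when $i\ge2$. Hence $a_i\le\mu(p_i)+\nu_i$ by \eqref{eq:tri}, and \eqref{eq:gain} gives
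\[
0\le g_i\le3\tau_i\qquad(i<k).
\]
From the definitions,
\[
h_1-x_k\le2D+x_1+e_1-\tau_1,\qquad s_i=\tau_i+(x_{i-1}-x_k)^+\quad(1<i<k).
\]
For the last position, let $\xi=y_k-a_k\ge x_k$, so that $s_k=\xi+x_{k-1}$. Since $a_k=d(p_k,c_{k-1})$, inequality \eqref{eq:tri} gives $|\mu(p_k)-a_k|\le x_{k-1}$. Thus
\[
g_k=\xi-\big(\mu(p_k)-a_k\big)+3\big(\mu(p_k)-a_k\big)^+\le\xi+2x_{k-1},
\]
and so $s_k-tg_k\ge(1-t)x_k+(1-2t)x_{k-1}$. With $W=\sum_{1<i<k}(x_{i-1}-x_k)^+$, these bounds add up to
\begin{equation}\label{eq:delta}
\Delta\le2D+x_1+e_1-(1-3t)\sum_{i<k}\tau_i-W-(1-t)x_k-(1-2t)x_{k-1}.
\end{equation}

Next we use that the last two candidates of the path are close: $d(c_{k-1},c_k)\le a_k+e_k\le2e_k$. This implies
\[
x_k-x_{k-1}\le2e_k\qquad\text{and}\qquad a_{k-1}\le d(p_{k-1},c_k)\le e_{k-1}+2e_k .
\]
As $\nu_{k-1}\ge D$, the second inequality gives $\tau_{k-1}\ge x_{k-1}+D-2e_k$. For $t\le1/9$ we have $1-3t\ge\frac{1+3t}{2}\ge3t$. Since all $\tau_i\ge0$ and $x_{k-1}\ge D$,
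\[
(1-3t)\sum_{i<k}\tau_i\ \ge\ \frac{1+3t}{2}\,(x_{k-1}+D-2e_k)\ \ge\ D+3t\,x_{k-1}-(1+3t)e_k .
\]
Insert this in \eqref{eq:delta} and use $t(x_k-x_{k-1})\le2te_k$. We obtain
\[
\Delta\le\big[D+x_1-x_k-x_{k-1}-W\big]+e_1+(1+5t)e_k .
\]
If $k=2$, the bracket equals $D-x_2\le0$. If $k\ge3$, then $W\ge x_1-x_k$, so the bracket is at most $D-x_{k-1}\le0$. This proves \eqref{eq:path}.
\end{proof}

Taking $t=0$ already matches the bound that \cite{JHA} obtain from exact locations.

\begin{cor}
With $\kappa=2$ and any order, election with reservations costs at most $3X+2E$, and so has distortion at most $3$.
\end{cor}

This bound has room to spare unless $E$ is small compared with $X$. In that case the blocks of Section~\ref{sec:pp} have small total radius, which forces a large gain.

\begin{thm}\label{thm:main}
For all $n$ and all $m\ge\ell$, election with reservations with $\kappa=2$ in the block order has distortion at most $38/13$. It is deterministic, runs in polynomial time, and uses only voter and position preferences.
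\end{thm}

\begin{proof}
The mechanism builds the blocks and then runs $\ell$ serial dictatorships and $\ell$ veto elections of $2n$ turns each. All of these steps use only rankings and take polynomial time.

Let $B$ be a block with leader $p$. Serial dictatorship gives $p$ the center of $B$, so $a_p\le\rho_B$ by Lemma~\ref{lem:reserve}(a). Every other member $q$ of $B$ has $\mu(q)\le\mu(p)+2\rho_B$. Hence
\[
\sum_{q\in B}\mu(q)\le3\mu(p)+4\rho_B\le3\big(\mu(p)-a_p\big)^++7\rho_B .
\]
Sum over the blocks and add $\sum_p(y_p-\mu(p))$. Lemma~\ref{lem:blocks} then gives $X+E\le\sum_pg_p+7E$. By Theorem~\ref{thm:charge},
\[
\cost(M)-\OPT\le2X+(1+6t)E-t(X-6E)=(2-t)X+(1+12t)E .
\]
For $t=1/13$ the right-hand side equals $\frac{25}{13}\OPT$.
\end{proof}

\subsection{Two Positions}

The mechanism has a better guarantee when no two positions share a first choice. This holds for any number of positions.

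\begin{lem}\label{lem:distinct}
If the positions have distinct first choices in $\C$, then election with reservations with $\kappa=3$, in any order, costs at most $\frac73\OPT$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reserve}(a), the anchor of each position is its first choice in $\C$, so $a_p\le e_p$. Extend $\beta$ by setting $\beta(p)=M(p)$ for links. This gives a bijection from $\Pos$ to $S^*$ with $\beta(p)\in O(p)$ for all $p$. By \eqref{eq:veto2},
\[
w(p,M(p))-y_p\le\tfrac23x_p+\tfrac43e_p+\tfrac23\mu(\beta(p)).
\]
The right-hand sides sum to $\frac43(X+E)$.
\end{proof}

\begin{thm}\label{thm:two}
Given voter and position preferences, there is a deterministic mechanism with distortion at most $7/3$ for all $(m,2)$-line-up elections. For $m\ge3$, every deterministic mechanism with this information has distortion at least $\frac73-\frac{2}{3(m-1)}$.
\end{thm}

\begin{proof}
Let $\Pos=\{p,q\}$. If their first choices differ, use Lemma~\ref{lem:distinct}. Otherwise let $c$ be their common first choice. Give $c$ to $p$, and fill $q$ by plurality veto on $\C\setminus\{c\}$. By \eqref{eq:veto} with $\theta=1$, and since $2D\le X$,
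\[
w(q,M(q))\le w(q,b)+X\qquad\text{for every }b\ne c .
\]

Suppose first that $M^*(q)=c$, and take $b=M^*(p)$. We have $d(p,c)\le e_p$ and $d(q,b)\le e_q+d(c,b)$, so
\[
\cost(M)-\OPT\le X+d(c,b).
\]
Both $d(c,b)\le X$ and $d(c,b)\le2e_p$ hold. Hence $d(c,b)\le\frac13X+\frac43E$, and $\cost(M)\le\frac73\OPT$.

Suppose instead that $M^*(q)\ne c$, and take $b=M^*(q)$. Then $\cost(M)-\OPT\le X+\mu(c)-x_p$. As $c$ is the first choice of both positions, $\mu(c)\le x_p+2e_p$ and $\mu(c)\le x_q+2e_q$. Combining these with weights $\frac23$ and $\frac13$ gives $\mu(c)-x_p\le\frac13X+\frac43E$. Again $\cost(M)\le\frac73\OPT$.

For the lower bound, let $n=m-1$. Take voters $v_0,\dots,v_{n-1}$ and candidates $c,b_0,\dots,b_{n-1}$, with indices modulo $n$. Both positions have the ranking $c\succ b_0\succ\dots\succ b_{n-1}$. For both positions, voter $v_i$ reports
\[
c\succ b_i\succ b_{i+1}\succ\dots\succ b_{i-1}.
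\]
The mechanism gives some $b_j$ to one of the positions. Call that position $q$ and the other one $p$.

Form a bipartite graph with unit edges as follows. Join $p$ to every candidate. Join each voter to $b_{j-1}$ and to every candidate she ranks above it. Use the shortest-path metric, and place $q$ at the location of $c$. Each voter is at distance $1$ from a prefix of her ranking and at distance $3$ from the rest. Position $p$ is at distance $1$ from every candidate. Position $q$ is at distance $0$ from $c$ and $2$ from the others. So all rankings are consistent with this metric.

We have $\mu(c)=\mu(b_{j-1})=1$, and thus $\OPT\le w(q,c)+w(p,b_{j-1})=3$. Only $v_j$ ranks $b_j$ above $b_{j-1}$, so $\mu(b_j)=3-2/n$ and $w(q,b_j)=5-2/n$. Every candidate costs at least $2$ in position $p$. The mechanism therefore pays at least $7-2/n$.
\end{proof}

\section{Conclusion and Future Work}

Voter preferences alone and position preferences alone each leave deterministic mechanisms with distortion at least $3$. We have shown that together they give distortion at most $38/13$ for any number of candidates and positions, and we have found the optimal values $2$ and $7/3$ for one and two positions.

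We have not determined the optimal value in general, and we do not claim that our analysis is tight. Is $7/3$ achievable for every $\ell$? By Lemma~\ref{lem:distinct}, only instances in which some positions share a first choice can be harder. Our lower bound uses exactly two positions, so the behavior for large $\ell$ is also open. For $m=\ell$, the worst case over $m$ lies between $2$ and $5/2$. It would also be interesting to know how much randomization helps when both kinds of rankings are available.

\begin{thebibliography}{99}

\bibitem{AAZ} B. Abramowitz, E. Anshelevich and W. Zhu. Awareness of voter passion greatly improves the distortion of metric social choice. In \emph{WINE}, 2019.

\bibitem{ACR} N. Anari, M. Charikar and P. Ramakrishnan. Distortion in metric matching with ordinal preferences. In \emph{EC}, 2023.

\bibitem{ABEPS} E. Anshelevich, O. Bhardwaj, E. Elkind, J. Postl and P. Skowron. Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence}, 264, 2018.

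\bibitem{survey} E. Anshelevich, A. Filos-Ratsikas, N. Shah and A. A. Voudouris. Distortion in social choice problems: The first 15 years and beyond. In \emph{IJCAI}, 2021.

\bibitem{AZ} E. Anshelevich and W. Zhu. Ordinal approximation for social choice, matching, and facility location problems given candidate positions. \emph{ACM Transactions on Economics and Computation}, 2021.

\bibitem{BFGT} B. Berger, M. Feldman, V. Gkatzelis and X. Tan. Learning-augmented metric distortion via $(p,q)$-veto core. In \emph{EC}, 2024.

\bibitem{BBFKN} N. Boehmer, R. Bredereck, P. Faliszewski, A. Kaczmarczyk and R. Niedermeier. Line-up elections: Parallel voting with shared candidate pool. In \emph{SAGT}, 2020.

\bibitem{CGRW} Z. Cai, D. D. Gao, P. Ramakrishnan and K. Wang. Distortion of metric voting with bounded randomness. arXiv:2602.08871, 2026.

\bibitem{CFFHT} I. Caragiannis, A. Filos-Ratsikas, S. K. S. Frederiksen, K. A. Hansen and Z. Tan. Truthful facility assignment with resource augmentation: An exact analysis of serial dictatorship. \emph{Mathematical Programming}, 2024.

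\bibitem{CHHHR} M. Charikar, A. Haqi, J. Hastings, Y. Huang and P. Ramakrishnan. Sublinear metric distortion for matching. arXiv:2611.05777, 2026.

\bibitem{CRWW} M. Charikar, P. Ramakrishnan, K. Wang and H. Wu. Breaking the metric voting distortion barrier. In \emph{SODA}, 2024.

\bibitem{GHS} V. Gkatzelis, D. Halpern and N. Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, 2020.

\bibitem{JHA} C. Jerrett, Y. Han and E. Anshelevich. Metric distortion of line-up elections: The right person for the right job. arXiv:2405.04020, 2024.

\bibitem{KK22} F. E. Kizilkaya and D. Kempe. Plurality veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI}, 2022.

\bibitem{KK23} F. E. Kizilkaya and D. Kempe. Generalized veto core and a practical voting rule with optimal metric distortion. In \emph{EC}, 2023.

\bibitem{SS} M. Seddighin and S. Seddighin. Beating metric distortion 3 by randomizing over two candidates. arXiv:2611.39974, 2026.

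\end{thebibliography}
\end{document}
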